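# Width Speedups from Negative Learning Rates: Tight Limits for Overparameterized Gaussian Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

With a single learning rate, widening an overparameterized random-feature model barely shortens training, because the leading data modes fix the largest stable step. We determine how far this conclusion can be improved by giving each parameter its own time-independent learning rate. The setting is online SGD with batch size $B$ on noiseless linear regression. Inputs are Gaussian in dimension $d$ with covariance eigenvalues $k^{-b}$, and the model has $N=\nu d$ Gaussian features, $2\le\nu\le d$. For $b>1$, with high probability, the least number of steps that halves the expected loss for every teacher is of order $d^b/(J^{b-1}\min\{J,B\})$. Here $J=1$ for a scalar rate, $J=\log(e\nu)$ for nonnegative per-parameter rates, and $J=\nu$ when rates may be negative. Nonnegative rates therefore gain only a polylogarithmic factor from width. Signed rates gain $\nu^b$ at large batch and $\nu^{b-1}$ at batch size one, which outweighs the cost of the extra width for $b>1$ and $b>2$, respectively. Signed rates of optimal order are explicit and can be computed from the features and at most $\nu$ unlabeled inputs.

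## I. Introduction

Batch size and width both raise the cost of an update, and both can be parallelized. Either is worth increasing if the number of serial steps falls in proportion. When the data spectrum follows a power law, that number is governed by stability: the strongest modes limit the step size, and the weakest modes are learned at the speed this limit allows.

Lavie, Lauditi and Pehlevan [1] study this trade-off for normalized SGD in a power-law random-feature model. In their mean-field theory, the effective learning rate of an overparameterized model rises until it meets the edge of stability (EoS) or the edge of stochastic stability (EoSS). They measure the value of width by $Q_\nu=\eta_{\rm eff}/\nu$. In both phases they find that $\eta_{\rm eff}$ grows no faster than $\sqrt\nu$, so width never pays for itself there.

Normalization rescales all parameters by one number. A wider model also offers more learning rates to choose, and it is not evident what this freedom is worth when all features are statistically identical. This leads to the question:

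> *How much serial time can width save if every parameter has its own learning rate?*

The answer depends on whether the rates must be positive. For noiseless Gaussian data, Gaussian features and $2\le\nu\le d$, we prove the following.

- **Tight stability ceilings.** For every $b>0$ with $b\neq1$ and every batch size, we find the optimal training time, up to constants, for scalar, nonnegative and signed time-independent rates. These classes can flatten about $1$, $\log\nu$ and $\nu$ leading modes of the spectrum.
- **Superlinear width speedups.** For $b>1$, signed rates give $Q_\nu\asymp\nu^{b-2}\min\{\nu,B\}$. For $b>2$ they lower the minimal compute for halving the loss from order $d^{1+b}$ to order $d^3$.
- **An explicit construction.** For $b>1$ the rates use no labels and cost $O(\nu)$ forward passes.
- **Learning curves.** For $b>1$ and power-law teachers with SGD exponent below one, the speedup multiplies the clock of the power-law curve after a transient. For $\nu\ge\log d$, no stable, time-independent rates chosen without the teacher do better there.

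### A. Related Work

**Scaling laws and optimizers.** Power-law random features are a standard model of neural scaling [2–4]. Momentum, longer memory and sign updates can change the scaling in this and related models [5–8], and step-size schedules that cross the stability threshold accelerate quadratics [9]. We keep the update memoryless and stable, and ask what width alone provides.

**Stability.** The EoS was documented in [10], its preconditioned form in [11], and the EoSS in [12]. Lemma 1 below is a standard mean-square calculation of the kind found in [13, 14].

**Diagonal preconditioning.** At full batch, our nonnegative problem is the inner scaling problem of Jambulapati et al. [15]. That work and [16] give algorithms for finding near-optimal positive scalings. We determine the value of the optimum for random features and show that the sign constraint is very costly. Negative step sizes also help in min-max problems [17], where the sign varies in time.

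**Rank-one measurements and ellipsoid fitting.** Our construction adapts Gross's golfing scheme [18] and the truncated PhaseLift certificates of Candès and Li [19]. The count of $Jd$ features for $J$ modes parallels low-rank recovery from rank-one measurements [20]. Our lower bound uses the identity-perturbation method for ellipsoid fitting [21, 22] and a Gram matrix estimate of Bandeira, Maillard, Mendelson and Paquette [23]. We add a golfing scheme with shrinking rank, which avoids a logarithmic loss, and a fit for targets that fluctuate much more than Gaussian norms do.

## II. Model

Inputs are $\psi\sim\mathcal N(0,\Lambda)$ in $\mathbb R^d$, with $\Lambda=\operatorname{diag}(k^{-b})$, and labels are $\beta^\top\psi$. The predictor is $N^{-1/2}w^\top A\psi$. The frozen matrix $A$ has independent rows $x_1,\dots,x_N\sim\mathcal N(0,I_d)$, and $\nu=N/d$. Let $g_t$ be the gradient of half the mean squared error on a fresh batch of size $B$, where $B=\infty$ means the population gradient. Starting from $w_0=0$, we run

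$$w_{t+1}=w_t-Dg_t,\qquad D=N\operatorname{diag}(p),\quad p\in\mathbb R^N .$$

The population loss is $\mathcal L_t=\frac12|e_t|^2$, where $e_t=\Lambda^{1/2}(\beta-N^{-1/2}A^\top w_t)$. If $\hat C_t$ is the sample covariance of the whitened batch, then

$$e_{t+1}=(I-K\hat C_t)e_t,\qquad K=\Lambda^{1/2}P\Lambda^{1/2},\qquad P=\sum_{i=1}^Np_i\,x_ix_i^\top. \tag{1}$$

The *halving time* $T(p)$ is the least $t$ such that $\mathbb E\mathcal L_t\le\mathcal L_0/2$ for every teacher $\beta$. The expectation is over batches. By the Markov property, $jT(p)$ steps reduce the expected loss by a factor of at least $2^j$. We call $p$ *stable* if $T(p)<\infty$.

Let $T^{\rm sc}$, $T^+$ and $T^\pm$ be the minimum of $T(p)$ over constant, nonnegative and arbitrary vectors $p$. A scalar rate $\eta$ safely below the edge has $T\asymp d^b/\eta$, so we define the effective learning rate of a class as $\eta_{\rm eff}=d^b/T$.

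If $N\le d$, the rows of $A$ are linearly independent and $K\succeq0$ forces $p\ge0$. Only an overparameterized model can tolerate negative rates.

## III. Stability Ceilings: How Many Modes Can Width Flatten?

Define

$$F(J,B)=\Big(\frac dJ\Big)^b\Big(1+\frac JB\Big)+\frac dB .$$

**Theorem 1.** *Fix $b>0$ with $b\ne1$, and $\delta\in(0,1)$. Let $d\ge d_0(b,\delta)$ and $2\le\nu\le d$. With probability at least $1-\delta$, for all $B\in\{1,2,\dots,\infty\}$ at once,*

$$T^{\rm sc}\asymp F(1,B),\qquad T^+\asymp F(\log(e\nu),B),\qquad T^\pm\asymp F(\nu,B).$$

*The constants depend only on $b$ and $\delta$. For $b>1$, rates attaining the order of $T^\pm$ can be computed from $A$, $b$ and at most $\nu$ unlabeled inputs in $O(\nu Nd)$ operations. The probability then includes these inputs.*

For $b>1$ the theorem reads as follows, up to constants.

| Rates | Modes flattened, $J$ | $\eta_{\rm eff}$ for $B\ge J$ | $\eta_{\rm eff}$ for $B\le J$ |
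|---|---|---|---|
| Scalar | $1$ | $1$ | $1$ |
| Nonnegative | $\log(e\nu)$ | $\log^b(e\nu)$ | $B\log^{b-1}(e\nu)$ |
| Signed | $\nu$ | $\nu^b$ | $B\nu^{b-1}$ |

We describe the mechanism here and give the proofs in the appendices. The aim is to make $P$ comparable to a multiple of

$$Q_J=\operatorname{diag}\big(\min\{1,(k/J)^b\}\big).$$

This lowers the top $J$ eigenvalues to the level of the $J$th and leaves the tail unchanged.

Nonnegative rates must do this by favoring features whose first $J$ coordinates are all small. Such features form a fraction $e^{-\Theta(J)}$ of the total, and $d$ of them are needed. This gives $J\asymp\log\nu$.

Signed rates can use cancellation. The weight $1-\frac12\sum_{k\le J}(x_{ik}^2-1)$ removes the top $J$ modes in expectation. Its standard deviation is $\sqrt{J/2}$, so for large $J$ almost half of the weights are negative. The sampling error is of order $\sqrt{J/\nu}$, which gives $J\asymp\nu$.

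For the converse, let $J\gg\nu$. We find a positive semidefinite quadratic form in the last $d-J$ coordinates that agrees, on every feature, with the mean square of the first $J$ coordinates. No reweighting can distinguish the two forms. Suppressing the top modes then suppresses the tail as well.

## IV. Batch Size and Width Speedups

Following [1], we charge $NB$ per step and set $Q_\nu=\eta_{\rm eff}/\nu$. For signed rates and $b>1$, Theorem 1 gives

$$Q_\nu\asymp\nu^{b-2}\min\{\nu,B\},\qquad NBT^\pm\asymp d^{1+b}\,\nu^{1-b}\max\{\nu,B\}. \tag{2}$$

Training processes $BT^\pm\gtrsim d\ge\nu$ examples. Computing the rates therefore does not change the order of the total cost.

### A. Width Speedup at the Edge of Stability

For $\nu\le B$ the ceiling is set by curvature, and $Q_\nu\asymp\nu^{b-1}$. This range contains the proportional limit of [1], where $B/d$ and $\nu$ are fixed. Widening saves both time and compute for every $b>1$. For $b<1$, Theorem 1 gives $Q_\nu\lesssim\nu^{b-1}$, so no time-independent rates produce a superlinear speedup.

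### B. Width Speedup at the Edge of Stochastic Stability

For $\nu\ge B$ the ceiling is set by minibatch noise, and $Q_\nu\asymp B\nu^{b-2}$. The useful batch size thus grows linearly with width. There are three cases.

- For $1<b<2$, the most efficient width at a given $B\le d$ is $\nu\asymp B$.
- For $b=2$, taking $\nu=B$ saves a factor $\nu^2$ in steps at the same order of compute.
- For $b>2$, compute is minimized at $\nu\asymp d$, where it is of order $d^3$. With $B=d$ the loss halves in $O(1)$ steps.

With scalar or nonnegative rates, the minimal compute is of order $d^{1+b}$ for every $b>1$.

## V. Learning Curves and Time-Dependent Rates

The halving time refers to the hardest teacher. The same clock governs the power-law teachers of [1].

**Theorem 2.** *In the setting of Theorem 1, let $b>1$ and $\beta_k=\pm k^{-a}$, with $r=(2a+b-1)/b\in(0,1)$. Put $\tau=\nu^{b-1}\min\{\nu,B\}\,t$. Constants may also depend on $a$.*

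*(i) With probability at least $1-\delta$, the signed rates of Theorem 1 satisfy $\mathbb E\mathcal L_t\le C(\tau^{-r}+\nu^b/\tau)$ for all $t\ge1$ and all signs.*

*(ii) Suppose $\nu\ge\log d$, and fix $t$ and $B$ with $\nu^b\le\tau\le cd^b$. With probability at least $1-\delta$, every stable $p$ satisfies $\mathbb E\mathcal L_t\ge c\,\tau^{-r}$, where the expectation also averages over uniform signs with $p$ held fixed.*

The two bounds match on the window $\nu^{b/(1-r)}\le\tau\le cd^b$.

The lower bounds also apply to rates that change in time, provided each step stays below the edge.

**Theorem 3.** *In the setting of Theorem 1, the following hold with probability at least $1-\delta$, for every $\epsilon\in(0,1]$.*

*(i) Consider a schedule in one of the three classes, chosen independently of the teacher and batches, with $0\preceq K_t\preceq(2-\epsilon)I$ and $\operatorname{tr}K_t\le2B$. It needs at least $c\epsilon F(J,B)$ steps to halve the expected loss for every teacher. Here $J=1$, $\log(e\nu)$ or $\nu$, according to the class.*

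*(ii) Let $B=\infty$. There is a teacher for which every sequence of nonnegative rates with $K_t\preceq(2-\epsilon)I$ needs at least $c\epsilon F(\log(e\nu),\infty)/\log d$ steps to halve the loss. The rates may depend on the teacher and the trajectory.*

## VI. Outlook

Signed rates on a model that is $\nu$ times overparameterized match a preconditioner that corrects $\nu$ leading modes. Nonnegative rates match one that corrects $\log\nu$ modes. Both can be combined with normalization. For stable $p$ we have $g_t^\top Dg_t=|K^{1/2}\hat C_te_t|^2\ge0$, and steps proportional to $Dg_t/(g_t^\top Dg_t)^{1/2}$ reproduce normalized SGD on a model with Hessian $K$.

The results have limits. Our lower bounds do not cover momentum or schedules that cross the edge. We do not treat label noise, $b=1$, or the width-limited phase $\nu<1$, and we have not optimized constants.

The feature distribution also matters. If $A$ has entries $\pm1$, all diagonal entries of $P$ are equal. Then $K_{dd}\le2d^{-b}$ for every stable $p$, and $T(p)\ge d^b/8$ at any width. We do not know whether nonlinear features behave like the Gaussian case.

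## Appendix A: Tools and Mean-Square Dynamics

We write $\|\cdot\|$ for the operator norm, $\Pi_V$ for the projection onto a subspace $V$, and $\Pi_j$ for the projection onto the first $j$ coordinates. For matrices, $M\asymp M'$ means $cM'\preceq M\preceq CM'$. We use Bernstein's inequality and the following facts, whose constants are absolute.

- **(F1)** For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-cu^2}$ [24].
- **(F2)** For standard Gaussian $x$ and symmetric $Z$, $\Pr(|x^\top Zx-\operatorname{tr}Z|>u)\le2\exp(-c\min\{u^2/\|Z\|_F^2,\,u/\|Z\|\})$ [24].
- **(F3)** There is a set of at most $9^m$ unit vectors $v\in\mathbb R^m$ such that $\|M\|\le2\max_v|v^\top Mv|$ for all symmetric $M$ [24].
- **(F4)** If a centered random vector $\xi$ satisfies $\|\langle\xi,v\rangle\|_{\psi_2}\le\sigma|v|$ for all $v$, then $\mathbb E\,\mathsf n(\xi)\le C\sigma\,\mathbb E\,\mathsf n(g)$ for every seminorm $\mathsf n$, with $g$ standard Gaussian. This is Talagrand's comparison inequality [24, §8.6].
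- **(F5)** The sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\le C(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n)$ [25].
- **(F6)** Let $\omega_1,\dots,\omega_n$ be independent uniform unit vectors in $\mathbb R^m$, with $n\le m^2$, and let $G_{ij}=\langle\omega_i,\omega_j\rangle^2-1/m$. Then $\|G-I\|\le C\sqrt n/m$ with probability at least $1-1/n-2e^{-cn}$ [23, Lemma 2.1].

Let $\kappa_j$ denote the eigenvalues of $K$, and $\kappa_{\min}$ the smallest.

**Lemma 1.** *(i) If $p$ is stable, then $T(p)\ge1/(4\kappa_{\min})$ and*

$$0\preceq K\preceq2I,\qquad\operatorname{tr}K\le2B. \tag{A1}$$

*(ii) If $0\prec K\preceq I/2$ and $\operatorname{tr}K\le B/2$, then for $t\ge1$,*

$$\mathbb E|e_t|^2\le\min\{2|e_0|^2,\ 4e_0^\top K^{-1}e_0/t\}.$$

*In particular, $T(p)\le\lceil8/\kappa_{\min}\rceil$.*

*Proof.* Let $m_j(t)$ be the second moment of $e_t$ along the $j$th eigenvector of $K$, and let $m(t)=\sum_jm_j(t)$. For Gaussian data, $\mathbb E[\hat C\Sigma\hat C]=\Sigma+(\Sigma+\operatorname{tr}(\Sigma)I)/B$. So (1) gives

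$$m_j(t+1)=c_jm_j(t)+\frac{\kappa_j^2}{B}m(t),\qquad c_j=(1-\kappa_j)^2+\frac{\kappa_j^2}B. \tag{A2}$$

(i) The mean $\mathbb Ee_t=(I-K)^te_0$ tends to zero for every $e_0$, so $0<\kappa_j<2$. Taking $e_0$ along the bottom eigenvector gives $m(t)/m(0)\ge(1-\kappa_{\min})^{2t}\ge1-2t\kappa_{\min}$, which bounds $T(p)$.

Stability makes $M_j=\sum_tm_j(t)$ finite. Summing (A2) over $t$ and using $1-c_j\le2\kappa_j$ gives $2M_j\ge\kappa_j\sum_iM_i/B$. Summing over $j$ gives $\operatorname{tr}K\le2B$.

(ii) Here $0\le c_j\le1-\kappa_j$. Unrolling (A2) from time $s$ gives

$$m(t)\le m(s)+\frac{\operatorname{tr}K}B\max_{s\le u<t}m(u).$$

By induction, $m(t)\le2m(s)$ for all $t\ge s$. Also, by (A2), the quantity $\sum_jm_j(t)/\kappa_j$ decreases by at least $m(t)/2$ at step $t$. Hence $t\,m(t)\le2\sum_{s<t}m(s)\le4e_0^\top K^{-1}e_0$. ∎

## Appendix B: Flattening the Spectrum

### 1. Signed rates

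**Lemma 2.** *For each $\theta\in(0,1)$ there are constants $R_\theta$ and $C_\theta$ with the following property. Let $Z$ be a fixed symmetric matrix of rank at most $2j$, and let $n\ge C_\theta jd$. Let $\bar\xi_i$ be $x_i^\top Zx_i-\operatorname{tr}Z$ clipped to $[-R,R]$, where $R=R_\theta j\|Z\|$. With probability at least $1-2e^{-d}$,*

$$\Big\|\frac1{2n}\sum_{i\le n}\bar\xi_i\,x_ix_i^\top-Z\Big\|\le\theta\|Z\|.$$

*Proof.* Normalize $\|Z\|=1$, so that $\|Z\|_F^2\le2j$. The unclipped variable $\xi$ satisfies $\mathbb E[\xi xx^\top]=2Z$, and $\mathbb E\xi^4\le Cj^2$ by (F2).

Fix a unit vector $v$ and put $Y=\bar\xi\,(v^\top x)^2$. Since $|\xi-\bar\xi|\le\xi^2/R$, Cauchy–Schwarz gives $|\mathbb EY-2v^\top Zv|\le C/R_\theta$. For $k\ge2$,

$$\mathbb E|Y|^k\le R^{k-2}(\mathbb E\xi^4)^{1/2}\big(\mathbb E(v^\top x)^{4k}\big)^{1/2}\le Cj\,k!\,(CR)^{k-2}.$$

By Bernstein's inequality, the average of $n$ copies of $Y$ is within $C(\sqrt{jd/n}+Rd/n)$ of its mean, except with probability $2e^{-4d}$. Apply (F3), choosing first $R_\theta$ and then $C_\theta$ large. ∎

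This accuracy is not enough for the top modes, where $Q_J$ is as small as $J^{-b}$. We correct them repeatedly, halving the number of corrected modes each time.

**Lemma 3.** *Let $J=2^L\le d$ and $c_0\in(0,1]$. Let $Q\preceq I$ be a fixed symmetric matrix with $\operatorname{rank}(I-Q)\le J$, whose $k$th smallest eigenvalue is at least $c_0(k/J)^b$ for $k\le J$. If $N\ge C(b,c_0)Jd$, explicit weights give $\frac12Q\preceq P\preceq\frac32Q$ with probability at least $1-2(L+2)e^{-d}$.*

*Proof.* By rotation invariance, take $Q$ diagonal with nondecreasing entries. Set $\theta=c_02^{-b-4}$ and $J_\ell=\lfloor J2^{-\ell}\rfloor$, so that $J_{L+1}=0$. Define

$$\mathcal R_j(M)=M-(I-\Pi_j)M(I-\Pi_j).$$

This map keeps the first $j$ rows and columns of $M$. Its output has rank at most $2j$ and norm at most $2\|M\|$.

Give equal weights summing to one to a first group of $C_\theta d$ features. They contribute $I+E_{-1}$. After enlarging $C_\theta$, (F1) gives $\|E_{-1}\|\le\theta$ except with probability $2e^{-d}$. Put $Z_0=Q-I-\mathcal R_J(E_{-1})$, which has rank at most $2J$ and norm at most $2$.

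For $\ell=0,\dots,L$, apply Lemma 2 to $Z_\ell$ with a fresh group of $C_\theta J_\ell d$ features. This group contributes $Z_\ell+E_\ell$, where $\|E_\ell\|\le\theta\|Z_\ell\|$. Then set $Z_{\ell+1}=-\mathcal R_{J_{\ell+1}}(E_\ell)$. By induction, $\|E_\ell\|\le(2\theta)^{\ell+1}$ for $\ell\ge0$.

The groups use at most $3C_\theta Jd$ features, and the rest get weight zero. The contributions sum to

$$P=Q+\sum_{\ell=-1}^{L}(I-\Pi_{J_{\ell+1}})E_\ell(I-\Pi_{J_{\ell+1}}).$$

On coordinates $k>J_{\ell+1}$ we have $Q_{kk}\ge c_02^{-b(\ell+1)}$. Therefore

$$\|Q^{-1/2}(P-Q)Q^{-1/2}\|\le\frac1{c_0}\Big(\theta+\sum_{\ell\ge0}(2^{b+1}\theta)^{\ell+1}\Big)\le\frac1{16}+\frac17<\frac12 .\qquad∎$$

Taking $Q=Q_J$ gives $P\asymp Q_J$ with $J\asymp\nu$, once $\nu$ exceeds a constant.

**Using unlabeled inputs.** Let $b>1$, and let $\hat\Lambda$ be the sample covariance of $J$ inputs. Put $\mu=C_1J^{-b}$ and $Q=\mu(\hat\Lambda+\mu I)^{-1}$. The matrix $\Sigma=\Lambda(\Lambda+\mu I)^{-1}$ has norm at most one, and

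$$\operatorname{tr}\Sigma\le\int_0^\infty\frac{du}{1+\mu u^b}=C(b)\,C_1^{-1/b}J.$$

Apply (F5) to the vectors $(\Lambda+\mu I)^{-1/2}\psi$. For $C_1=C_1(b,\delta)$ large, Markov's inequality gives

$$\tfrac12(\Lambda+\mu I)\preceq\hat\Lambda+\mu I\preceq\tfrac32(\Lambda+\mu I)$$

with probability at least $1-\delta$. On this event $Q\asymp Q_J$, so Lemma 3 applies and gives $P\asymp Q_J$.

The construction needs only the $J$ leading eigenvectors of $\hat\Lambda$ and the products of each $E_\ell$ with them. This takes $O(dJ^2+NdJ)=O(\nu Nd)$ operations.

### 2. Scalar and nonnegative rates

For $\nu\ge2$, (F1) gives $A^\top A/N\asymp I=Q_1$ with probability $1-o(1)$. This settles the scalar class, and the other two classes when $\nu$ is bounded.

For larger $\nu$, let $J=\lfloor(2/b)\log(\nu/4)\rfloor\ge1$. Keep feature $i$ independently with probability $\exp(-\frac12x_i^\top(Q_J^{-1}-I)x_i)$. The kept rows are independent $\mathcal N(0,Q_J)$ vectors. Their expected number is

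$$N(\det Q_J)^{1/2}=N(J!/J^J)^{b/2}\ge Ne^{-bJ/2}\ge4d.$$

With probability $1-o(1)$, at least $2d$ rows are kept. By (F1), equal weights on them give $P\asymp Q_J$, with $J\asymp\log(e\nu)$.

## Appendix C: Limits on Flattening

In this appendix $c$ and $C$ are absolute constants.

**Lemma 4.** *Let $\omega_1,\dots,\omega_n$ be independent uniform unit vectors in $\mathbb R^m$, with $n\le cm^2$, and let $\Omega$ be the event in (F6). Let $\zeta_1,\dots,\zeta_n$ be centered, independent of each other and of the $\omega_i$, with $|\zeta_i|\le\theta$ and $\|\zeta_i\|_{\psi_2}\le\sigma$. On $\Omega$ there is a symmetric $M$ with $\omega_i^\top M\omega_i=\zeta_i$ for all $i$, and*

$$\mathbb E\big[\|M\|1_\Omega\big]\le C\big(\theta+\sigma\sqrt{n/m}\big).$$

*Proof.* Define $\mathcal A(q)=\sum_iq_i(\omega_i\omega_i^\top-I/m)$, so that $\omega_i^\top\mathcal A(q)\omega_i=(Gq)_i$. On $\Omega$ we have $G^{-1}=I+\Delta$ with $\|\Delta\|\le C\sqrt n/m$. Take $M=\mathcal A(\zeta)+\mathcal A(\Delta\zeta)$.

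For a unit vector $v$, the variable $(v^\top\omega_i)^2-1/m$ is centered with subexponential norm at most $C/m$. For fixed $q$, Bernstein's inequality and (F3) give

$$\mathbb E\|\mathcal A(q)\|\le C\big(|q|_\infty+|q|/\sqrt m\big). \tag{C1}$$

Since $\zeta$ is independent of the $\omega_i$, this bounds the first term of $M$ as required.

For the second term, condition on the $\omega_i$. The vector $\Delta\zeta$ satisfies the hypothesis of (F4) with constant $C\sigma\|\Delta\|$. By (F4) and then (C1),

$$\mathbb E\big[\|\mathcal A(\Delta\zeta)\|1_\Omega\big]\le C\sigma\frac{\sqrt n}m\,\mathbb E\|\mathcal A(g)\|\le C\sigma\frac{\sqrt n}m\Big(\sqrt{\log2n}+\sqrt{\frac nm}\Big)\le C\sigma\sqrt{\frac nm}.\qquad∎$$

**Lemma 5.** *For each $\delta$ there is $C_0$ such that the following holds for large $d$ and $2\le\nu\le d$. Consider one of these cases:*

*(a) scalar rates and $J=1$;*

*(b) nonnegative rates and $C_0\log(e\nu)\le J\le d$;*

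*(c) signed rates and $C_0\nu\le J\le d/4$.*

*With probability at least $1-\delta$ there is a subspace $V$ with $\dim V\ge d/2$ such that every $p$ in the class with $P\succeq0$ satisfies*

$$\operatorname{tr}(P\Pi_V)\le\frac{4d}J\operatorname{tr}(P\Pi_J). \tag{C2}$$

*In case (c), if $\nu\ge\log d$, every such $p$ also satisfies*

$$\frac{\operatorname{tr}P}{2d}\le\frac{\operatorname{tr}(P\Pi_J)}J\le\frac{2\operatorname{tr}P}d. \tag{C3}$$

*Proof.* Put $h_i=|\Pi_Jx_i|^2/J$, so that $\operatorname{tr}(P\Pi_J)/J=\sum_ip_ih_i$. Since $N\le d^2$, we have $|x_i|^2\le2d$ for all $i$ with probability $1-o(1)$.

(a) Take $V=\mathbb R^d$, and use that $\sum_ih_i\ge N/2$ with probability $1-o(1)$.

(b) Let $S=\{i:h_i<1/2\}$. By (F2), $\mathbb E|S|\le2Ne^{-cJ}$. For large $C_0$, therefore, $|S|\le d/2$ with probability at least $1-\delta/2$. Let $V$ be the orthogonal complement of $\{x_i:i\in S\}$. Then

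$$\operatorname{tr}(P\Pi_V)\le2d\sum_{i\notin S}p_i\le4d\sum_ip_ih_i.$$

(c) Let $z_i\in\mathbb R^{d-J}$ be the remaining coordinates of $x_i$. We will find a subspace $V\subset\mathbb R^{d-J}$ of dimension $m\ge d/2$ and a matrix $X\succeq\Pi_V/(2m)$ such that

$$z_i^\top Xz_i=h_i\quad\text{for every }i. \tag{C4}$$

Extend $X$ by zero to $\mathbb R^d$. For weights of any sign, (C4) gives $\sum_ip_ih_i=\operatorname{tr}(PX)$. If $P\succeq0$, this is at least $\operatorname{tr}(P\Pi_V)/(2m)$, which proves (C2).

*Step 1: atypical features.* Fix $\theta\le1/20$ and let $S=\{i:|h_i-1|>\theta\}$. On $S$ we have $1+h_i\le3(h_i-1)^2/\theta^2$. Since $\operatorname{Var}h_i=2/J$,

$$\mathbb E\sum_{i\in S}(1+h_i)\le\frac{6d}{\theta^2C_0}.$$

Let $Z_S$ be the matrix with rows $z_i$, $i\in S$. The set $S$ is independent of the $z_i$. By Markov's inequality, (F1) and (F2), except with probability $24/(\theta^3C_0)+o(1)$,

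$$\sum_{i\in S}(1+h_i)\le\frac{\theta d}4,\qquad Z_SZ_S^\top\succeq\frac d4I,\qquad\max_{i\in S}h_i\le C\Big(1+\frac{\log d}J\Big).$$

Condition on $S$ and on the rows indexed by it, and assume these bounds. Set $X_S=Z_S^\dagger\operatorname{diag}(h_i)_{i\in S}(Z_S^\dagger)^\top$, where $\dagger$ is the pseudoinverse. This matrix is positive semidefinite, satisfies (C4) on $S$, and obeys

$$\operatorname{tr}X_S\le\theta,\qquad\|X_S\|_F^2\le\|X_S\|\le C\min\Big\{\frac1J,\frac{\log d}d\Big\}.$$

Let $V=\ker Z_S$. Then $m=\dim V\ge d/2$, and $X_S$ vanishes on $V$.

*Step 2: the remaining targets.* For $i\notin S$, put

$$s_i=z_i^\top X_Sz_i,\qquad\rho_i=\frac{|\Pi_Vz_i|^2}m,\qquad\omega_i=\frac{\Pi_Vz_i}{|\Pi_Vz_i|}.$$

The quadruples $(h_i,s_i,\rho_i,\omega_i)$ are i.i.d. with independent components, and $\omega_i$ is uniform on the unit sphere of $V$. By (F2), for $u\le1$, each of $|s_i-\operatorname{tr}X_S|$ and $|\rho_i-1|$ exceeds $u$ with probability at most $2\exp(-cu^2\max\{J,d/\log d\})$. So with probability $1-o(1)$, all these deviations are at most $\theta$. Condition on this product event too. Independence and the law of the $\omega_i$ are preserved.

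For large $C_0$ and $d$, each of $h_i$, $s_i$ and $\rho_i$ has been conditioned on an event of probability at least $1/2$. Their deviations from $1$, $\operatorname{tr}X_S$ and $1$ are thus bounded by $\theta$ and have $\psi_2$ norm at most $C/\sqrt J$.

Let $u_i=(h_i-s_i)/\rho_i$. On this range $u_i$ is a Lipschitz function of the three variables, with an absolute constant, and $|u_i-1|\le5\theta$. Write $\bar u=\mathbb Eu_i$ and $\zeta_i=u_i-\bar u$. Then $|\zeta_i|\le10\theta$ and $\|\zeta_i\|_{\psi_2}\le C/\sqrt J$.

*Step 3: the fit.* The number $n=N-|S|$ satisfies $d\le n\le m^2/C_0$ and $n/(mJ)\le2/C_0$. Lemma 4 and Markov's inequality give a symmetric $M$ on $V$ with $\omega_i^\top M\omega_i=\zeta_i$ and $\|M\|\le1/4$, except with probability $C(\theta+C_0^{-1/2})+o(1)$. Set

$$Y=\bar u\,\Pi_V+M,\qquad X=X_S+Y/m.$$

Then $\frac12\Pi_V\preceq Y\preceq\frac32\Pi_V$. For $i\in S$ we have $\Pi_Vz_i=0$, so (C4) still holds. For $i\notin S$ we have $z_i^\top Xz_i=s_i+\rho_iu_i=h_i$. Choosing first $\theta$ small and then $C_0$ large makes the total failure probability less than $\delta/2$.

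Finally, suppose $\nu\ge\log d$. Then $\Pr(S\ne\emptyset)\le2d^2e^{-c\theta^2J}=o(1)$ for large $C_0$. When $S$ is empty, $V=\mathbb R^{d-J}$ and $X=Y/m$. The average of $P_{kk}$ over $k\le J$ then lies between $1/2$ and $3/2$ times its average over $k>J$. This implies (C3). ∎

## Appendix D: Proofs of the Theorems

Each proof uses a bounded number of the events above, so we apply them with a fixed fraction of $\delta$.

### 1. Theorem 1

*Upper bounds.* Appendix B gives $P\asymp Q_J$, with $J\asymp1$, $\log(e\nu)$ or $\nu$ according to the class. The matrix $\Lambda Q_J=\operatorname{diag}(\min\{k^{-b},J^{-b}\})$ has norm $J^{-b}$ and smallest eigenvalue $d^{-b}$. For $b\ne1$, its trace is at most $C(J^{1-b}+d^{1-b})$. Multiply the weights by

$$\eta=c\Big(J^{-b}+\frac{J^{1-b}+d^{1-b}}B\Big)^{-1}=\frac{c\,d^b}{F(J,B)} .$$

Then $K\asymp\eta\Lambda Q_J$. For small $c$, Lemma 1(ii) applies and gives $T(p)\le CF(J,B)$.

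*Lower bounds.* Take $J=1$, $\lceil C_0\log(e\nu)\rceil$ or $\lceil C_0\nu\rceil$ according to the class. Changing $J$ by a constant factor changes $F$ by at most a constant factor. By Lemma 1(i), it suffices to show that every $p$ in the class satisfying (A1) has

$$\kappa_{\min}\le C/F(J,B). \tag{D1}$$

Condition (A1) gives $\kappa_{\min}\le\min\{2,2B/d\}$. If $J>d/4$, then $F(J,B)\le C(1+d/B)$ and (D1) follows.

Otherwise Lemma 5 applies. By (A1),

$$\operatorname{tr}(P\Pi_J)=\sum_{k\le J}k^bK_{kk}\le2J^b\min\{J,B\}. \tag{D2}$$

Let $V'$ consist of the vectors of $V$ that vanish on the coordinates $k\le d/4$. Then $\dim V'\ge d/4$. By (C2) and (D2), some unit vector $u\in V'$ has $u^\top Pu\le32J^{b-1}\min\{J,B\}$. The Rayleigh quotient of $K$ at $\Lambda^{-1/2}u$ now gives

$$\kappa_{\min}\le32\,(4/d)^bJ^{b-1}\min\{J,B\}.$$

Together with $\kappa_{\min}\le2B/d$, this is (D1). ∎

### 2. Theorem 2

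The initial residual has $e_{0,k}^2=k^{-1-br}$.

(i) The map $e_0\mapsto e_t$ is linear. For any splitting $e_0=u+v$, Lemma 1(ii) therefore gives $\mathbb E|e_t|^2\le4|u|^2+8v^\top K^{-1}v/t$. The constructed rates satisfy $tK\succeq c\tau\operatorname{diag}(\min\{k^{-b},\nu^{-b}\})$. Assign each coordinate to whichever of $u$ and $v$ costs less. Since $0<r<1$,

$$\mathbb E\mathcal L_t\le C\sum_kk^{-1-br}\min\Big\{1,\frac{k^b+\nu^b}\tau\Big\}\le C\Big(\tau^{-r}+\frac{\nu^b}\tau\Big).$$

(ii) Let $J=\lceil C_0\nu\rceil$ and $n=\lceil C_2\tau^{1/b}\rceil$, with $C_2\ge C_0$. If the constant $c$ in the hypothesis is small, then $J\le n\le d/4$. By symmetry, (C3) applies to any fixed set of coordinates of admissible size. Apply it to $\{1,\dots,J\}$ and to $\mathcal I=\{n+1,\dots,2n\}$. With (D2), every stable $p$ satisfies

$$\frac1n\sum_{k\in\mathcal I}K_{kk}\le4n^{-b}\,\frac{\operatorname{tr}(P\Pi_J)}J\le\frac{C\tau}{t\,n^b}\le\frac1{4t},$$

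provided $C_2$ is large. Jensen's inequality and averaging over signs give

$$2\,\mathbb E\mathcal L_t\ge\sum_kk^{-1-br}\big[(I-K)^{2t}\big]_{kk}\ge(2n)^{-1-br}\sum_{k\in\mathcal I}(1-2tK_{kk})\ge c\,\tau^{-r}.\qquad∎$$

### 3. Theorem 3

Start from a unit vector $e_0=v$, and write $\bar e_t=\mathbb Ee_t$. In both parts, $\bar e_{t+1}=(I-K_t)\bar e_t$. The bound $0\preceq K_t\preceq(2-\epsilon)I$ gives $|\bar e_t|^2-|\bar e_{t+1}|^2\ge\epsilon\,\bar e_t^\top K_t\bar e_t$. If the expected loss has halved at time $T$, Cauchy–Schwarz yields

$$1-2^{-1/2}\le1-v^\top\bar e_T=\sum_{t<T}v^\top K_t\bar e_t\le\Big(\frac1\epsilon\sum_{t<T}v^\top K_tv\Big)^{1/2}. \tag{D3}$$

(i) Each class is convex, and so is condition (A1). Hence (D1) applies to $T^{-1}\sum_{t<T}K_t$. Take $v$ to be its bottom eigenvector. Then (D3) gives $T\ge c\epsilon F(J,B)$.

(ii) Use $J$, $S$ and $V'$ from the nonnegative case. Since $|x_i|^2\le2d$, $N\le d^2$ and $\dim V'\ge d/4$, a uniform unit vector $u\in V'$ satisfies $\max_i(u^\top x_i)^2\le C\log d$ with positive probability. Fix such a $u$, and let $v$ be the unit vector along $\Lambda^{-1/2}u$.

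The vector $u$ is orthogonal to $x_i$ for $i\in S$. For every $p\ge0$ with $K\preceq2I$, (D2) therefore gives

$$v^\top Kv\le\frac{C\log d}{d^b}\sum_{i\notin S}p_i\le\frac{C\log d}{d^b}\cdot\frac{2\operatorname{tr}(P\Pi_J)}J\le C\Big(\frac Jd\Big)^b\log d.$$

This holds for all such $p$ at once, so it holds for every $K_t$, however chosen. Substituting in (D3) completes the proof. ∎
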